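# How Often Can a Hierarchical Sample Be Reused? Sharp Generalization Bounds for Federated Learning from the Intraclass Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how correlation among the data of a client affects the generalization of noisy multi-round Federated Learning (FL). The data are the leaves of a sampling tree of any depth, with $n$ top-level clusters of $m$ points and intraclass correlation at most $\rho$. The algorithm sees adaptively chosen sums with Gaussian noise, under a budget $\epsilon\le1$ per record. For bounded losses, we prove that the worst-case expected generalization error is, up to universal constants,

$$\min\{1,\ \epsilon\,[1+(m-1)\rho]+\epsilon^2m(m-1)\rho\}.$$

The first term is the i.i.d. bound multiplied by Kish's design effect. The second is the cost of identifying a client. No such bound holds for general record-level differentially private algorithms. We then show that the best possible mechanism can answer $n^2\min\{m^2,1/\rho\}$ adaptive statistical queries to constant accuracy, up to logarithmic factors. This result extends to clusters of unequal sizes. The main tool is an interpolation from dependent to independent data, which we carry through adaptive rounds using reverse hypercontractivity.

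## I. Introduction

In Federated Learning, a server trains a model over many rounds by collecting aggregated statistics from clients [2]. The clients are themselves a sample from a population, and the model has to perform well on those that did not take part [3]. Filatrella, Thobaben and Skoglund [1] describe such data by a sampling tree, in which each node is a distribution from which its children are drawn.

Survey sampling has a classical rule for these data. If each of $n$ clusters has $m$ points with intraclass correlation $\rho$, the variance of the sample mean is inflated by the *design effect* $1+(m-1)\rho$ [4]. The $N=nm$ points are then worth

$$N_{\rm eff}=\frac{N}{1+(m-1)\rho}$$

independent ones. The authors of [1] note that such variance-based quantities do not fit the methods of learning theory. They instead bound the generalization error by the sensitivity of the algorithm to each node of the tree.

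The difficulty is that a variance controls only statistics chosen in advance, whereas a training algorithm chooses each statistic after seeing the previous ones. A client can look typical to every fixed statistic and still be supported on a set of tiny population probability. An algorithm that finds this set can overfit completely.

We show that the intraclass correlation nevertheless determines the worst-case generalization error of noisy aggregation, and how often the data can be reused. Our contributions are:

- A generalization bound for all algorithms based on adaptive noisy sums. It holds on any tree, and its constant does not depend on the depth, the dimension or the number of rounds.
- A lower bound that matches it up to a universal constant.
- A separation showing that record-level Differential Privacy (DP) alone does not imply the bound.
- The number of adaptive statistical queries that a hierarchical sample supports, up to logarithmic factors. The impossibility half holds against every mechanism.

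Section II discusses earlier work and Section III defines the model. Section IV states the results, and Section V evaluates them in the Gaussian Location Model. Section VI discusses their limits. The proofs are in the appendices.

## II. Related work

### A. Generalization theory

For independent data, the generalization error can be bounded by mutual information [6], conditional mutual information [7] and Wasserstein distance [8]. DP implies generalization [9], and it allows $N$ independent points to answer about $N^2$ adaptive queries [10]. Fingerprinting attacks show that this is optimal [11], [12].

Less is known for dependent data. Bassily and Freund [13] assume only that each fixed query is concentrated, and answer about $N$ queries. Rapoport, Cohen and Stemmer [14] show that noise addition cannot pass this linear barrier under concentration alone. They point to structural assumptions as a way forward.

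Kontorovich, Sadigurschi and Stemmer [15] reach about $N^2$ queries when the law of a point, given all the others, is close to its marginal in total variation. That distance can be almost one for a hierarchical sample with arbitrarily small $\rho$, so their result does not cover our setting.

Our proofs use several known ideas. Comparison with a transcript that is independent of a hidden variable is standard in statistical query lower bounds [19]. A comparison that stops at a bad event appears in [14], and our interpolation is of Lindeberg type [20]. We also use the monitor argument of [10], the repeated thresholding of [23], and the masked fingerprinting attack of [11], [12]. To our knowledge, the use of reverse hypercontractivity to control an adaptive interpolation is new.

### B. Federated Learning

Yuan et al. [3] split the error into an out-of-sample gap and a participation gap. The out-of-sample gap is bounded in [17] for model averaging and in [16] for noisy iterative algorithms. Wang, Long and Mao [5] bound both gaps by conditional mutual information, and [1] extends this to Wasserstein distances and deeper trees.

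The privacy bounds in [1], [5] control the participation gap by requiring stability when an entire client is replaced. Starting from a budget $\epsilon$ per record, this kind of stability gives a bound of order $m\epsilon$, whatever the value of $\rho$. Likewise, treating clusters as independent data points yields about $n^2$ adaptive queries. Our results give the answer throughout the range between this fully clustered case and the independent one.

## III. Preliminaries

### A. Notation

For a measure $Q$ we write $Qh=\int h\,dQ$. The letters $c,C$ denote positive universal constants, which may change between lines, and $\asymp$ means equality up to such constants. The standard normal distribution function is $\Phi$, and $[K]=\{1,\dots,K\}$. All spaces are standard Borel and all maps are measurable.

### B. Hierarchical Federated Learning setup

We use the model of [1], without its restriction to constant branching factors. Fix a finite rooted tree whose leaves all have depth $L\ge2$. The root carries a fixed meta-distribution $\mathcal D$. The value of each internal node is a distribution, and the values of its children are drawn independently from it. Each leaf $u$ carries a data point $Z_u\in\mathcal Z$. All leaves have the same marginal law $P$, which we call the population.

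The $n$ subtrees below the root are the *clusters*. For $L=2$ they are the clients. Cluster $i$ has leaf set $\mathcal C_i$ of size $m_i$, and $N=\sum_im_i$. The tree is *balanced* if all $m_i$ equal some $m$.

**Assumption 1 (Intraclass correlation).** For a given $\rho\in[0,1]$, every cluster $i$ and every bounded $h:\mathcal Z\to\mathbb R$,

$$\sum_{u\ne v\in\mathcal C_i}\operatorname{Cov}\big(h(Z_u),h(Z_v)\big)\le m_i(m_i-1)\,\rho\operatorname{Var}_P(h),$$

where the sum is over ordered pairs.

**Remark 2.** The assumption says that every statistic has design effect at most $1+(m_i-1)\rho$ in cluster $i$. It always holds with $\rho=1$. For $L=2$, the best $\rho$ is the squared maximal correlation between a client and one of its records.

A small $\rho$ does not make clients close to the population. Let $P$ be uniform on $[K]^R$, and let each client fix one random coordinate at a random value. Then $\rho=1/R$ is admissible, but every client is at total variation distance $1-1/K$ from $P$.

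### C. Generalization Error

Let $W$ be the output of an algorithm and let the loss $\ell$ take values in $[0,1]$. We define

$$\operatorname{gen}_i=\mathbb E\Big[P\ell(W,\cdot)-\frac1{m_i}\sum_{u\in\mathcal C_i}\ell(W,Z_u)\Big],\qquad \operatorname{gen}=\sum_i\frac{m_i}{N}\operatorname{gen}_i .$$

The test point comes from a new cluster, so these quantities include the participation gaps at all layers.

### D. Gaussian aggregation

**Definition 3.** A *Gaussian aggregation algorithm* with budgets $\epsilon_1,\dots,\epsilon_n$ runs for a finite number $k$ of steps. At step $t$ it uses a random seed and the previous answers to choose functions $\phi_{t,i}:\mathcal Z\to\mathbb R$. It then receives

$$Y_t=\sum_{i=1}^n\sum_{u\in\mathcal C_i}\phi_{t,i}(Z_u)+G_t,$$

where the $G_t$ are independent standard Gaussians. For every seed, every sequence of answers and every $i$, we require

$$\sup_z\sum_{t=1}^k\phi_{t,i}(z)^2\le\epsilon_i^2 .$$

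The output $W$ is any function of the seed and the answers.

This is an individual privacy budget, as in [18]. Vector-valued sums are covered one coordinate at a time. Noise added separately by each cluster is covered by querying one cluster at a time.

## IV. Main results

We first give the generalization bounds, then the separation from DP, and finally the number of adaptive queries.

### A. Design effect bounds

Set

$$\mathcal R(m,\rho,\epsilon)=\epsilon\,[1+(m-1)\rho]+\epsilon^2m(m-1)\rho .$$

**Theorem 4.** *Under Assumption 1, every Gaussian aggregation algorithm satisfies*

$$|\operatorname{gen}_i|\le C\,\mathcal R(m_i,\rho,\epsilon_i)$$

*for every cluster $i$ and every loss with values in $[0,1]$.*

**Theorem 5.** *Fix a balanced tree, $\rho\in[0,1]$ and $\epsilon\in(0,1]$. There are a meta-distribution satisfying Assumption 1, a loss with values in $\{0,1\}$, and a Gaussian aggregation algorithm with all budgets equal to $\epsilon$, such that*

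$$\operatorname{gen}\ge c\min\{1,\mathcal R(m,\rho,\epsilon)\}.$$

The proofs are in Appendices B and C.

The worst-case error is therefore small exactly when $\epsilon\ll1$ and $m\epsilon\sqrt\rho\ll1$. Correcting the i.i.d. bound by the design effect gives the right answer when $m\epsilon\le1$, but it can fail badly beyond that point. For example, take $\rho=1/m$ and $\epsilon=m^{-1/2}$. The design effect is below two and the budget tends to zero, yet the error can stay bounded away from zero.

**Corollary 6.** *On a balanced tree, run $J$ rounds of gradient descent with per-example gradients clipped to norm one. Add $\mathcal N(0,\sigma^2I)$ noise to each average gradient. Under Assumption 1, for every evaluation loss with values in $[0,1]$,*

$$|\operatorname{gen}|\le C\left(\frac{\sqrt J}{\sigma N_{\rm eff}}+\frac{\rho J}{\sigma^2n^2}\right).$$

*Proof.* Apply Theorem 4 with $\epsilon_i=\sqrt J/(N\sigma)$. ∎

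To prove Theorem 4, we move the leaves of one cluster continuously from independent draws from $P$ to their true conditional laws. At the independent end, the queries do not depend on the hidden nodes, so Assumption 1 applies to them. The obstacle is that the interpolation error depends on the realized noise, which the transcript does not reveal. We therefore append one artificial noisy observation. Reverse hypercontractivity shows that a function of the enlarged transcript controls the error. The mean of that function then satisfies a closed differential inequality.

### B. Privacy alone is not enough

For independent data, an $O(\epsilon)$ bound follows from DP alone. Theorem 4 needs more than that.

**Proposition 7.** *Fix a balanced tree and $\rho,\epsilon\in(0,1]$ with $m\epsilon\ge C\log(2n/\rho)$. There are a meta-distribution satisfying Assumption 1, a loss with values in $\{0,1\}$, and an algorithm that is $\epsilon$-differentially private under replacement of one record, such that $\operatorname{gen}\ge1/2$.*

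For instance, fix $n$, let $\rho=m^{-2}$, and take $\epsilon$ to be a large multiple of $\log(2nm)/m$. Every Gaussian aggregation algorithm with this budget has error $O(\epsilon)$. Some $\epsilon$-DP algorithm has error at least $1/2$.

### C. The number of adaptive queries

We now allow arbitrary processing of the data. A *mechanism* holds the leaves and knows the tree and $\rho$, but not $\mathcal D$. An analyst adaptively submits queries $q_t:\mathcal Z\to[-1,1]$ and receives answers $a_t$.

**Definition 8.** A mechanism is *accurate for $k$ queries* if

$$\Pr\Big(\max_{t\le k}|a_t-Pq_t|>\tfrac1{10}\Big)\le\tfrac1{20}$$

for every $\mathcal D$ satisfying Assumption 1 and every analyst. Let $k^*$ be the largest $k$ for which an accurate mechanism exists on every finite data space.

**Theorem 9.** *For any tree and any $\rho\in[0,1]$, let*

$$S=\sum_{i=1}^n\min\{m_i,\rho^{-1/2}\},$$

*with $0^{-1/2}=\infty$. Then*

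$$\left\lfloor\frac{c\,S^2}{\log(2S)}\right\rfloor\le k^*\le C\,S^2\log(2S).$$

*The lower bound on $k^*$ is attained by a weighted average with Gaussian noise.*

The proof is in Appendix D. For balanced trees there are three regimes.

| Correlation | $N_{\rm eff}$, up to constants | $k^*$, up to logarithms |
|---|---|---|
| $\rho\le m^{-2}$ | $N$ | $N^2$ |
| $m^{-2}\le\rho\le m^{-1}$ | $N$ | $n^2/\rho$ |
| $m^{-1}\le\rho\le1$ | $n/\rho$ | $n^2/\rho$ |

The natural guess $k^*\approx N_{\rm eff}^2$ is thus wrong, by a factor as large as $m$. For estimating a fixed mean, additional records from a client help until there are about $1/\rho$ of them. For reusing the data, they stop helping at about $1/\sqrt\rho$.

## V. Gaussian Location Model

Consider the model studied in [1]. The branching factor is constant within each layer, and layer $l$ has $N_l$ nodes. Each node at layer $l$ adds independent $\mathcal N(0,\sigma_l^2)$ noise to the value of its parent. Put

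$$v=\sum_l\sigma_l^2,\qquad\Delta=\sum_l\frac{\sigma_l^2}{N_l}.$$

Any two leaves are jointly Gaussian with some correlation $r\ge0$. Gebelein's inequality [26] gives $\operatorname{Cov}(h(Z_u),h(Z_{u'}))\le r\operatorname{Var}_P(h)$. Assumption 1 therefore holds with $\rho$ equal to the average correlation within a cluster. Since the mean of all leaves has variance $\Delta$, the design effect is $N\Delta/v$.

For budgets $\epsilon_i=B/N$, Theorem 4 now gives

$$|\operatorname{gen}|\le C\Big(B+\frac{B^2}{n}\Big)\frac{\Delta}{v}.\tag{1}$$

For comparison, [1] computes the error of the sample mean under the absolute loss. In units of $\sqrt v$, it is of order $\Delta/v$. The Wasserstein bound obtained there is of order $\sum_l\sigma_l/(N_l\sqrt v)$, which is larger by a factor $\sqrt L$ when the variances are equal. Our bound (1) concerns bounded losses and noisy algorithms, so only the scaling is comparable. It has the same dependence on the layer variances as the exact error, with no loss in the depth.

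When $L=2$, the Wasserstein expression equals $\sqrt\rho/n+\sqrt{1-\rho}/N\asymp1/S$. By Theorem 9, its inverse square is, up to logarithms, the number of adaptive queries that can be answered in the worst case at that level of correlation.

## VI. Discussion

We have shown that the intraclass correlation determines, up to constants, the worst-case generalization error of adaptive Gaussian aggregation. It also determines, up to logarithms, how many queries any mechanism can answer from a hierarchical sample.

The results have limits. Theorem 4 holds in expectation, and its constant is not optimized. Assumption 1 concerns all statistics, so it forces $\rho=1$ when a single record identifies its client. Several noiseless local training steps produce a nonlinear function of a client's data and fall outside Definition 3. Proposition 7 shows that any extension to them must use more than record-level privacy. Finally, Theorem 9 leaves open the logarithmic factors and the optimal dependence on the accuracy.

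## References

[1] D. Filatrella, R. Thobaben and M. Skoglund, "A hierarchical sampling framework for bounding the generalization error of federated learning," arXiv:2605.03499, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] H. Yuan, W. Morningstar, L. Ning and K. Singhal, "What do we mean by generalization in federated learning?" ICLR, 2022.

[4] L. Kish, *Survey Sampling*. Wiley, 1965.

[5] Z. Wang, C. Long and Y. Mao, "Generalization in federated learning: A conditional mutual information framework," ICML, 2025.

[6] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," NeurIPS, 2017.

[7] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," COLT, 2020.

[8] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben and M. Skoglund, "Tighter expected generalization error bounds via Wasserstein distance," NeurIPS, 2021.

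[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," STOC, 2015.

[10] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman, "Algorithmic stability for adaptive data analysis," STOC, 2016.

[11] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," FOCS, 2014.

[12] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," COLT, 2015.

[13] R. Bassily and Y. Freund, "Typical stability," arXiv:1604.03336, 2016.

[14] E. Rapoport, E. Cohen and U. Stemmer, "Tight bounds for answering adaptively chosen concentrated queries," arXiv:2507.13700, 2025.

[15] A. Kontorovich, M. Sadigurschi and U. Stemmer, "Adaptive data analysis with correlated observations," ICML, 2022.

[16] H. Wang, R. Gao and F. P. Calmon, "Generalization bounds for noisy iterative algorithms using properties of additive noise channels," arXiv:2102.02976, 2021.

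[17] L. P. Barnes, A. Dytso and H. V. Poor, "Improved information theoretic generalization bounds for distributed and federated learning," ISIT, 2022.

[18] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," NeurIPS, 2021.

[19] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, 2017.

[20] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, vol. 34, 2006.

[21] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[22] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[23] J. Haupt, R. Castro and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[24] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

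[25] M. Bun, T. Steinke and J. Ullman, "Make up your mind: The price of online queries in differential privacy," SODA, 2017.

[26] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, 1941.

## Appendix A. Extra preliminaries

Let $\Gamma$ be a standard Gaussian vector. Call a bounded random vector $a$ *predictable* if each $a_j$ is a function of $\Gamma_1,\dots,\Gamma_{j-1}$. Conditioning one coordinate at a time gives

$$\mathbb E\langle\Gamma,a\rangle=0,\qquad\mathbb E\,e^{\langle\Gamma,a\rangle-\|a\|^2/2}=1.\tag{2}$$

In particular, if $\|a\|\le\eta$, then $\langle\Gamma,a\rangle$ is sub-Gaussian with variance proxy $\eta^2$.

For $0\le r\le1$, the Ornstein–Uhlenbeck operator is

$$\mathsf O_rh(x)=\mathbb E\,h\big(rx+\sqrt{1-r^2}\,\zeta\big),$$

where $\zeta$ is standard Gaussian. Write $\|h\|_p=(\mathbb E|h(\zeta)|^p)^{1/p}$, also for negative $p$.

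**Theorem 10 (Nelson [22], Borell [21]).** *The following hold in every dimension.*

*(a) If $q\ge2$ and $r^2(q-1)\le1$, then $\|\mathsf O_rh\|_q\le\|h\|_2$.*

*(b) If $h\ge0$, $q<0<p<1$ and $r^2\le(1-p)/(1-q)$, then $\|\mathsf O_rh\|_q\ge\|h\|_p$.*

Part (a) also applies to complex $h$, because $|\mathsf O_rh|\le\mathsf O_r|h|$.

The next lemma is a form of the fingerprinting lemma of [25].

**Lemma 11.** *Let $p$ be uniform on $[-1,1]$. Given $p$, let $x_1,\dots,x_s$ be independent signs with mean $p$. For every real function $a=a(x)$,*

$$\mathbb E\Big[a\sum_j(x_j-p)\Big]+\mathbb E(a-p)^2\ge\frac13 .$$

*Proof.* Let $g(p)=\mathbb E[a\mid p]$. Differentiating the product measure shows that the first term equals $\mathbb E[(1-p^2)g'(p)]$. Integration by parts turns this into $2\mathbb E[pg(p)]=2\mathbb E[pa]$. The left side is therefore $\mathbb Ea^2+\mathbb Ep^2\ge1/3$. ∎

## Appendix B. Proof of Theorem 4

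### A. Reduction to one cluster

Fix a cluster and drop its index. Put

$$\lambda=m(m-1)\rho,\qquad\eta=2\sqrt5\,\epsilon .$$

We may assume $\eta\le1$, since otherwise the theorem is trivial.

Condition on the seed and on the other clusters, which are independent of this one. From $Y_t$, subtract $mP\phi_t$ and the contribution of the other clusters. Both are determined by the previous answers, so this change of variables is invertible. We may therefore assume that $W$ is a function of $Y$, where

$$Y_t=\sum_uf_t(Z_u)+G_t,\qquad f_t=\phi_t-P\phi_t .$$

Each $f_t$ depends on $Y_1,\dots,Y_{t-1}$, and we suppress this dependence. For every transcript, $f=(f_1,\dots,f_k)$ satisfies $Pf=0$ and $\sup_z\|f(z)\|\le2\epsilon$.

The reduced algorithm can be run on any finite multiset $s$ of points, with $f(s)=\sum_{z\in s}f(z)$. After it ends, append the observation

$$Y'=2f(s)+G',$$

where $G'$ is an independent standard Gaussian vector. Write $T=(Y,Y')$, $\Gamma=(G,G')$ and $g=(f,2f)$. Then $T=g(s)+\Gamma$, and $g(z)$ is predictable with norm at most $\eta$. The density of $T$ at $\tau$ is $\gamma(\tau-g(s))$, where $\gamma$ is the standard Gaussian density and $g$ is evaluated along $\tau$.

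We will use two combinations of the noise:

$$H=G+2G',\qquad U=G-\tfrac12G'=Y-\tfrac12Y'.$$

Likelihood ratios involve $H$, since $\langle\Gamma,g(z)\rangle=\langle H,f(z)\rangle$. The vector $U$ is a function of $T$ alone.

Suppose $s'$ is obtained from $s$ by replacing one point or by adding at most two. Then $d=g(s)-g(s')$ has norm at most $2\eta$. Under $s$, the log-likelihood ratio is $\langle\Gamma,d\rangle+\|d\|^2/2$, whose mean is at most $2\eta^2$ by (2). Pinsker's inequality gives

$$\|P_{T\mid s}-P_{T\mid s'}\|_{TV}\le\eta.\tag{3}$$

For $m=1$, the theorem follows by replacing the point with an independent copy. From now on, $m\ge2$.

Let $\Lambda$ be the values of all nodes of the cluster that have at least two descendant leaves. Given $\Lambda$, the leaves are independent, with laws that we denote by $Q_u$. Put $D_u=Q_u-P$ and $D=\sum_uD_u$.

**Lemma 12.** *For every fixed bounded complex function $h$, we have $\mathbb E_\Lambda D_uh=0$ and*

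$$\mathbb E_\Lambda\sum_u|D_uh|^2\le\lambda P|h|^2,\qquad\mathbb E_\Lambda|Dh|^2\le2\lambda P|h|^2 .$$

*Proof.* Each leaf has law $P$, which gives the first claim. For the others, it suffices to treat real $h$.

Let $u\neq v$. The covariance of $h(Z_u)$ and $h(Z_v)$ equals $\mathbb E[D_uh\,D_vh]$. It also equals the variance of the conditional mean of $h(Z_u)$ given the lowest common ancestor of $u$ and $v$. It is therefore nonnegative.

Given $u$, take its lowest ancestor with at least two descendant leaves, and let $v(u)\ne u$ be one of those leaves. This node is the lowest common ancestor of $u$ and $v(u)$, and $Q_u$ is the law of $Z_u$ given its value. The pair $(u,v(u))$ thus has covariance $\mathbb E(D_uh)^2$. These ordered pairs are distinct, so Assumption 1 gives the first inequality. Adding the off-diagonal terms gives the second. ∎

Define

$$\chi=\frac1mD\ell(W,\cdot)\in[-1,1].$$

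Given $\Lambda$, exchange $Z_u$ with an independent draw from $Q_u$. By (3), the means of $\ell(W,Z_u)$ and $Q_u\ell(W,\cdot)$ differ by at most $\eta$. Hence

$$|\operatorname{gen}_i|\le\eta+|\mathbb E\chi|.\tag{4}$$

### B. The interpolation

In this subsection and the next, $\Lambda$ is fixed.

We regard a measure on $\mathcal Z$ as a measure on one-point multisets. The product $\nu\nu'$ of two signed measures on multisets is the image of $\nu\otimes\nu'$ under multiset union. This product is commutative and bilinear. For example, $P^j$ is the law of $j$ independent points. All measures below are finite and supported on multisets of bounded size.

Define

$$p_\nu(\tau)=\int\gamma(\tau-g(s))\,\nu(ds),\qquad\widehat\nu(x)=\int e^{\langle x,f(s)\rangle}\,\nu(ds)\quad(x\in\mathbb C^k).$$

The pairing is bilinear, and $\widehat\nu$ depends on $Y$ through $f$. Note that $\widehat{\nu\nu'}=\widehat\nu\,\widehat{\nu'}$. For a probability measure $A$, let $\mathbb E_A$ denote expectation when the algorithm runs on $s\sim A$. Throughout, $\xi$ and $\zeta$ are independent auxiliary standard Gaussian vectors in $\mathbb R^k$.

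**Lemma 13.** *Let $\nu$ be a signed measure. Let $A$ and $B$ be probability measures, with $B$ supported on multisets of at most two points. For every function $\psi\ge0$ of $T$,*

$$\int\psi\,|p_{\nu A}|\le e^8\,\mathbb E_{AB}\Big[\psi\;e^{|\langle H,Bf\rangle|}\;\mathbb E_\xi\big|\widehat\nu(H+\mathrm i\sqrt5\,\xi)\big|\Big].$$

*Proof.* Fix $\tau$ and a multiset $s$. Set $x=\tau-g(s)$ and

$$M=\Big|\int e^{\langle x,g(s')\rangle-\|g(s')\|^2/2}\,\nu(ds')\Big|.$$

Then $|p_{\nu A}(\tau)|\le\int\gamma(x)M\,A(ds)$.

For $s''$ with at most two points, put $h=g(s'')$ and $y=x-h=(y_1,y_2)$. We have $\|h\|\le2$. If $\xi'$ is standard Gaussian in $\mathbb R^{2k}$, then for every real vector $w$,

$$e^{\langle x,w\rangle-\|w\|^2/2}=e^{\|h\|^2/2}\,\mathbb E_{\xi'}\big[e^{\langle y+\mathrm i\xi',w\rangle}e^{-\mathrm i\langle\xi',h\rangle}\big].$$

Take $w=g(s')$ and integrate against $\nu$. Since $g=(f,2f)$, we obtain, for every such $s''$,

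$$M\le e^2\,\mathbb E_\xi\big|\widehat\nu(y_1+2y_2+\mathrm i\sqrt5\,\xi)\big|.\tag{5}$$

Next, Jensen's inequality gives $\int\gamma(y)B(ds'')\ge\gamma(x)e^{\langle x,Bg\rangle-2}$. Also $-\langle x,Bg\rangle\le|\langle y,Bg\rangle|+4$. Therefore

$$\gamma(x)M\le e^6\int\gamma(y)\,e^{|\langle y,Bg\rangle|}\,M\,B(ds'').$$

Insert (5) under the integral. Then integrate against $\psi(\tau)\,d\tau\,A(ds)$. The vector $y$ is the noise $\Gamma$ of the run on $s\cup s''$, so $y_1+2y_2=H$ and the claim follows. ∎

For $\theta\in[0,1]$, define the probability measures

$$R_u=P+\theta D_u,\qquad\Pi_\theta=\prod_uR_u,\qquad A_\theta=P^2\Pi_\theta .$$

The true conditional law of the cluster is $\Pi_1$. The two extra points in $A_\theta$ allow the main terms of its second derivative to be collected under one law. Define also

$$V(x)=|\widehat D(x)|^2+\sum_ue^{|\langle\operatorname{Re}x,\,D_uf\rangle|}\,|\widehat D_u(x)|^2,$$

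$$F(h)=\mathbb E_\xi\,(V+V^2)(h+\mathrm i\sqrt5\,\xi)\qquad(h\in\mathbb R^k).$$

These functions depend on $Y$ and $\Lambda$, but not on $\theta$.

**Lemma 14.** *For every bounded function $\psi$ of $T$,*

$$\Big|\frac{d^2}{d\theta^2}\mathbb E_{A_\theta}\psi\Big|\le3e^8\,\mathbb E_{\Pi_\theta}\big[|\psi|\,F(H)\big].$$

*Proof.* Write $\Pi=\Pi_\theta$, and let $\Pi_{-u}$ and $\Pi_{-uv}$ be the products with the indicated factors left out. The measure $A_\theta$ is a polynomial in $\theta$, and

$$A_\theta''=\sum_{u\ne v}P^2D_uD_v\Pi_{-uv}.$$

Substituting $P^2=(R_u-\theta D_u)(R_v-\theta D_v)$ in each term gives

$$A_\theta''=\Big(D^2-\sum_uD_u^2\Big)\Pi-2\theta\sum_uD_u^2(D-D_u)\Pi_{-u}+\theta^2\sum_{u\ne v}D_u^2D_v^2\Pi_{-uv}.$$

Apply Lemma 13 to the three kinds of terms. Take $B$ to be the unit mass at the empty multiset, $R_u$ and $R_uR_v$, respectively. In each case $AB=\Pi$.

We have $R_uf=\theta D_uf$ and $|\widehat D-\widehat D_u|\le2\sqrt V$. After summation over the indices, the three integrands are therefore at most $V$, $4V^{3/2}$ and $V^2$. Finally, $4V^{3/2}\le2(V+V^2)$. ∎

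### C. Controlling the error from the transcript

The quantity $F(H)$ is not a function of $T$. We compare it with

$$\Psi=\Big(\mathbb E_\zeta\,F\big(U+\tfrac{\sqrt{15}}2\zeta\big)^2\Big)^{1/2},\qquad b=\min\{\Psi,1\},$$

which are functions of $T$.

**Lemma 15.** *For every probability measure $A$,*

$$\mathbb E_A\big[F(H)\,\mathbf 1\{\Psi\le1\}\big]\le3\,\mathbb E_A\,b .$$

*Proof.* Condition on the dataset and on $G$. This fixes $Y$ and the function $F$, and leaves $G'$ standard Gaussian. Put $\varphi(x)=F(G+2x)$. Then

$$F(H)=\varphi(G'),\qquad\Psi^2=(\mathsf O_{1/4}\varphi^2)(-G').$$

Let $r=\|\varphi\|_{3/2}$, which is finite because $\varphi$ grows at most exponentially. We may assume $r>0$.

Apply Theorem 10(b) to $\varphi^2$ with $p=3/4$ and $q=-3/2$. Its hypothesis reads $1/16\le1/10$. The conclusion is $\mathbb E\Psi^{-3}\le r^{-3}$, so

$$\Pr(\Psi\le x)\le(x/r)^3\qquad(x>0).$$

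Hölder's inequality now gives

$$\mathbb E\big[\varphi(G')\mathbf 1\{\Psi\le1\}\big]\le r\Pr(\Psi\le1)^{1/3}\le\min\{r,1\}.$$

On the other hand, $\Pr(\Psi>r/2)\ge7/8$, so $\mathbb Eb\ge\frac7{16}\min\{r,1\}$. Combine the two bounds and remove the conditioning. ∎

By (3), $\mathbb E_{\Pi_\theta}b\le\mathbb E_{A_\theta}b+\eta$. Lemmas 14 and 15 therefore show that

$$\Big|\frac{d^2}{d\theta^2}\mathbb E_{A_\theta}\psi\Big|\le C\,(\mathbb E_{A_\theta}b+\eta)\tag{6}$$

whenever $|\psi|\le1$ and $\psi$ vanishes on $\{\Psi>1\}$.

### D. The independent end of the interpolation

Write $\mathbb E_0=\mathbb E_{P^{m+1}}$. Since $A_0'=DP^{m+1}$,

$$\frac d{d\theta}\mathbb E_{A_\theta}\psi\Big|_{\theta=0}=\mathbb E_0[X\psi],\qquad X=\int e^{\langle\Gamma,g(z)\rangle-\|g(z)\|^2/2}\,D(dz).\tag{7}$$

Under $\mathbb E_\Lambda\mathbb E_0$, the whole run of the algorithm is independent of $\Lambda$. Lemma 12 therefore applies to functions that depend on the run. We may also subtract constants from these functions, because each $D_u$ has total mass zero.

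**Lemma 16.** *We have $\mathbb E_\Lambda\mathbb E_0X^2\le4\lambda\eta^2$ and $\mathbb E_\Lambda\mathbb E_0\,b\le C\lambda\eta^2$.*

*Proof.* For fixed $z$, the integrand in (7) has mean one and second moment at most $e^{\eta^2}$, by (2). Subtracting one and applying Lemma 12 gives

$$\mathbb E_\Lambda\mathbb E_0X^2\le2\lambda(e^{\eta^2}-1)\le4\lambda\eta^2 .$$

For the second claim, let $\Omega$ be the event that $|\langle U,D_uf\rangle|\le1$ for all $u$. For fixed $z$, the variable $\langle U,f(z)\rangle$ is sub-Gaussian with variance proxy $\eta^2$, again by (2). Chebyshev's inequality and Lemma 12 give

$$\Pr(\Omega^c)\le\mathbb E_\Lambda\mathbb E_0\sum_u\langle U,D_uf\rangle^2\le\lambda\eta^2.\tag{8}$$

Now evaluate $V$, $\widehat D$ and $\widehat D_u$ at $U+\frac{\sqrt{15}}2\zeta+\mathrm i\sqrt5\,\xi$, and take norms in the Gaussian vector $\omega=(\zeta,\xi)$ only. Jensen's inequality gives $\Psi\le\|V\|_4+\|V\|_4^2$, and hence $b\le2\|V\|_4$.

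Since $\|D_uf\|=\|Q_uf\|\le1$, the exponential weights in $V$ have $L^8$ norm at most $C$ on $\Omega$. The triangle inequality and Hölder's inequality then give

$$b\le\mathbf 1_{\Omega^c}+C\Big(\|\widehat D\|_{16}^2+\sum_u\|\widehat D_u\|_{16}^2\Big).\tag{9}$$

It remains to reduce these norms to second moments. Put

$$w(z)=\Big(\tfrac{\sqrt{15}}2f(z),\ \mathrm i\sqrt5f(z)\Big),$$

$$\Theta(z)=\langle U,f(z)\rangle+4\langle\omega,w(z)\rangle-\tfrac{15}2\langle w(z),w(z)\rangle .$$

With $\mathsf O_{1/4}$ acting on $\omega$, a Gaussian integral gives

$$\mathsf O_{1/4}\,e^{\Theta(z)}=e^{\langle U,f(z)\rangle+\langle\omega,w(z)\rangle}.$$

Hence $\widehat D_u=\mathsf O_{1/4}[D_u(e^\Theta-1)]$. By Theorem 10(a),

$$\|\widehat D_u\|_{16}^2\le\mathbb E_\omega|D_u(e^\Theta-1)|^2,$$

and the same holds for $D$. The function $\Theta$ is independent of $\Lambda$, and it is bounded in $z$ for fixed $(T,\omega)$. By Lemma 12, the mean of the bracket in (9) is at most

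$$3\lambda\int\mathbb E_0\mathbb E_\omega\big|e^{\Theta(z)}-1\big|^2\,P(dz).$$

For each $z$, the first term of $\Theta(z)$ and the real and imaginary parts of the second are sub-Gaussian with variance proxy $C\eta^2$. The third term has absolute value at most $C\eta^2$. Since $|e^\Theta-1|\le|\Theta|e^{|\Theta|}$ and $\eta\le1$, the integrand is at most $C\eta^2$. Together with (8) and (9), this proves the claim. ∎

### E. Conclusion

Fix $\Lambda$ again, and put

$$a(\theta)=\mathbb E_{A_\theta}b,\qquad\delta=\eta+\mathbb E_0X^2+\mathbb E_0b .$$

By (3), $a(0)\le\delta$. By (7) and $b^2\le b$, we have $|a'(0)|\le\delta$. Applying (6) to $\psi=1-b$ gives $|a''|\le C(a+\eta)$. Taylor's formula then yields

$$a(\theta)\le C\delta+C\int_0^\theta a(\theta')\,d\theta' .$$

By Grönwall's inequality, $a\le C\delta$ on $[0,1]$.

Next apply (6) and (7) to $\psi=\chi(1-b)$. This gives

$$|\mathbb E_{A_1}\psi-\mathbb E_{A_0}\psi|\le\mathbb E_0|X\chi|+C\delta .$$

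We have $|\chi-\psi|\le b$, and (3) lets us remove the extra points. Therefore

$$|\mathbb E_{\Pi_1}\chi-\mathbb E_0\chi|\le\mathbb E_0|X\chi|+C\delta.\tag{10}$$

Finally, average over $\Lambda$. Lemma 12 gives $\mathbb E_\Lambda\mathbb E_0\chi=0$ and $\mathbb E_\Lambda\mathbb E_0\chi^2\le2\lambda/m^2$. Combining (4), (10), Lemma 16 and the Cauchy–Schwarz inequality, we obtain

$$|\operatorname{gen}_i|\le C\Big(\eta+\frac{\lambda\eta}m+\lambda\eta^2\Big)\le C\,\mathcal R(m,\rho,\epsilon).$$

The bound is uniform in the seed and the other clusters, so it also holds unconditionally. ∎

## Appendix C. Lower bounds on the generalization error

Both proofs use the following meta-distribution. Let $P$ be uniform on $\mathcal Z=[K]^R$. A *cell* is a set $\{z:z_r=a\}$ with $r\in[R]$ and $a\in[K]$. Each cluster is *marked* independently with probability $\beta$. A marked cluster chooses a uniformly random cell and draws its leaves independently and uniformly from it. An unmarked cluster draws its leaves independently from $P$. This can be realized on any tree by making the intermediate layers deterministic.

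For distinct leaves of one cluster,

$$\operatorname{Cov}(h(Z_u),h(Z_v))=\frac\beta R\sum_{r=1}^R\operatorname{Var}_P\big(\mathbb E_P[h\mid z_r]\big)\le\frac\beta R\operatorname{Var}_P(h).$$

The inequality is Bessel's, since centered functions of different coordinates are orthogonal. Assumption 1 therefore holds if $\beta/R\le\rho$.

The output $W$ will be a subset of $\mathcal Z$, and the loss is $\ell(W,z)=\mathbf 1\{z\notin W\}$. By symmetry, $\operatorname{gen}=\Pr(Z_u\in W)-\mathbb EP(W)$ for any leaf $u$.

### A. Proof of Theorem 5

The algorithm has $J$ stages, and all cells are initially alive. At stage $j$, let $d_j(z)$ be the number of living cells that contain $z$, and put $\varepsilon_j=\epsilon/(2j^2)$. For each living cell, query the function that equals $\varepsilon_j/\sqrt{d_j(z)}$ on the cell and zero elsewhere. For each dead cell, query the zero function. All clusters receive the same queries. A living cell survives the stage if its answer is positive.

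The output is the union of the cells that survive all stages. Each point uses a squared budget of at most $\sum_j\varepsilon_j^2\le\epsilon^2$.

Call a cell *lucky* if all its $J$ noise variables are positive. The queries are nonnegative, so lucky cells survive. A cell that contains no data survives only if it is lucky. Independently of the data, any point lies in a lucky cell with probability $p_0=1-(1-2^{-J})^R$. At most $NR$ cells contain data, so

$$\mathbb EP(W)\le p_0+NR/K.\tag{11}$$

We take $K$ large after fixing the other parameters.

*First choice.* Let $R=J=1$ and $\beta=\rho$. Then

$$\operatorname{gen}\ge(1-\rho)\Phi(\epsilon/2)+\rho\,\Phi(m\epsilon/2)-\frac12-\frac NK\ge c\max\big\{\epsilon,\ \rho\min\{1,m\epsilon\}\big\}.$$

For any universal constant $C_0\ge1$, this proves the theorem when $m\epsilon\le C_0$ or $\rho=0$. It also gives the term $c\epsilon$ in all cases.

*Second choice.* Suppose $m\epsilon>C_0$ and $\rho>0$. Then $\mathcal R\le\epsilon+2\epsilon^2m^2\rho$. Set

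$$R=\lfloor(m\epsilon/C_0)^2\rfloor,\qquad\beta=\min\{1,\rho R\},\qquad J=\lceil\log_2(4R)\rceil .$$

It suffices to prove $\operatorname{gen}\ge\beta/2$. Note that $p_0\le1/4$ and $2^J\le8R$.

Fix a marked cluster. Each of its points lies in the chosen cell and in $R-1$ other cells. Except with probability $mNR/K$, each of these other cells contains only that one data point. Condition on a dataset with this property.

Such a cell has signal at most $\varepsilon_j$ at stage $j$. If alive, it survives with conditional probability at most $\Phi(\varepsilon_j)\le(1+\varepsilon_j)/2$. Since $\sum_j\varepsilon_j\le1$, the average $\bar d_j$ of $d_j$ over the cluster satisfies

$$\mathbb E\bar d_j\le1+eR\,2^{1-j}\le14R\,2^{-j}\qquad(j\le J).$$

By Markov's inequality, with probability at least $0.9$ we have $\bar d_j\le280j^2R\,2^{-j}$ for all $j\le J$. On this event, as long as the chosen cell is alive, convexity bounds its signal from below by

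$$\frac{m\varepsilon_j}{\sqrt{\bar d_j}}\ge\frac{C_0\,2^{j/2}}{34j^3}=:x_j .$$

Choose $C_0$ so large that $\sum_{j\ge1}\Phi(-x_j)\le0.1$. The chosen cell then survives with probability at least $0.8$.

A point of an unmarked cluster lies in $W$ with probability at least $p_0$. By (11),

$$\operatorname{gen}\ge\beta(0.8-p_0)-\frac{(m+1)NR}K\ge\frac\beta2$$

for large $K$. ∎

### B. Proof of Proposition 7

Take $\beta=1$, $R=\lceil1/\rho\rceil$ and $K=64n$. For each cluster, select a cell with probability proportional to $e^{\epsilon x/2}$, where $x$ is the number of points of the cluster in that cell. This is the exponential mechanism [24]. Each record affects only one selection, so the algorithm is $\epsilon$-DP. Let $W$ be the union of the selected cells. Then $P(W)\le1/64$.

The true cell of a cluster has count $m$. Any other cell has count at least $m/2$ with probability at most $2^mK^{-m/2}\le4^{-m}$. A wrong cell is therefore selected with probability at most

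$$RK\big(4^{-m}+e^{-\epsilon m/4}\big).$$

Since $RK\le128n/\rho$, this is at most $1/4$ under the hypothesis. Hence $\operatorname{gen}\ge3/4-1/64>1/2$. ∎

## Appendix D. Proof of Theorem 9

### A. The mechanism

Let $s_i=\min\{m_i,\rho^{-1/2}\}$, so that $S=\sum_is_i$. The mechanism answers

$$a_t=\sum_i\frac{s_i}{S}\cdot\frac1{m_i}\sum_{u\in\mathcal C_i}q_t(Z_u)+\sigma G_t .$$

Together with the analyst, it forms a Gaussian aggregation algorithm. The budgets are $\epsilon_i=\kappa s_i/m_i$, where $\kappa=\sqrt k/(\sigma S)$. Since $s_i\le m_i$ and $s_i^2\rho\le1$,

$$\mathcal R(m_i,\rho,\epsilon_i)\le2\kappa+\kappa^2 .$$

Following [10], let the output be the query with the largest error $|a_t-Pq_t|$, multiplied by the sign of $a_t-Pq_t$. For fixed $\mathcal D$, this is a function of the seed and the answers. Theorem 4 with $\ell(W,z)=(1+W(z))/2$ gives

$$\mathbb E\max_t|a_t-Pq_t|\le\sigma\,\mathbb E\max_t|G_t|+2\sum_i\frac{s_i}S|\operatorname{gen}_i|\le\sigma\sqrt{2\log(2k)}+C(\kappa+\kappa^2).$$

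Choose $\sigma$ so that the first term is $1/400$. If $k\log(2k)\le cS^2$, the second term is also at most $1/400$. Markov's inequality then shows that the mechanism is accurate, which proves the lower bound on $k^*$.

### B. The attack

Suppose that an accurate mechanism for $k$ queries exists on every finite data space. We may assume $k\ge2S^2$, and we may clip the answers to $[-1,1]$. We adapt the attack of [11], [12] so that it traces large clusters as a whole and small clusters point by point.

*The population.* Call cluster $i$ *large* if $m_i>\rho^{-1/2}$. Suppose first that a large cluster exists. Let $r$ be the smallest power of two greater than $1/\rho$, so that $r\le2/\rho\le2S^2$. Let $\mathcal X=\mathbb F_r^d$, with $d$ minimal such that $|\mathcal X|\ge10^6n^3r^4$. Since $n\le S$, we have $\log|\mathcal X|\le C\log(2S)$.

Each cluster chooses a uniformly random affine line and draws its points independently and uniformly from it. Two of its points coincide with probability $1/r$. Otherwise they form a uniform pair of distinct points of $\mathcal X$, which has nonpositive covariance for every statistic. Assumption 1 therefore holds.

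Give each $x\in\mathcal X$ an independent uniform pad $\pi_x\in\{\pm1\}^k$. The data space is $\mathcal X\times\{\pm1\}^k$, and the record for $x$ is $(x,\pi_x)$. Each table of pads defines an admissible meta-distribution. The analyst knows the table, while the mechanism sees only the pads of its records.

Call the sample *generic* if the $n$ chosen lines are pairwise disjoint and no line meets three of them. Three independent uniform points are distinct and collinear with probability at most $r/|\mathcal X|$. A union bound shows that the sample fails to be generic with probability at most

$$\frac{n^2r^2+n^3r^4}{|\mathcal X|}\le2\cdot10^{-6}.$$

From now on we condition on the sample being generic. This does not affect the pads.

A *unit* is a singleton or a line. Let $\mathcal K$ consist of the whole lines of the large clusters and the sampled points of the other clusters. Then $\mathcal K$ contains all sampled points. It is a disjoint union of units $I$ with

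$$\sum_I\sqrt{|I|}\le\sqrt2\,S.\tag{12}$$

Every line other than the $n$ chosen ones meets $\mathcal K$ in at most two points.

If no cluster is large, then $S=N$. In that case take $|\mathcal X|=10^6N$, draw all points independently and uniformly, and attach pads as before. Let $\mathcal K$ be the set of sampled points and use only singletons as units. The rest of the argument then applies without lines and without conditioning.

*The queries.* The analyst keeps an active set $\mathcal A_t$, starting from $\mathcal A_1=\mathcal X$. In round $t$ it draws $p_t$ uniformly from $[-1,1]$. It then draws independent signs $c_t(x)$ with mean $p_t$, and submits

$$q_t(x,\pi)=\mathbf 1\{x\in\mathcal A_t\}\,c_t(x)\,\pi_x(t)\,\pi(t).$$

On the support of $P$, this equals $\mathbf 1\{x\in\mathcal A_t\}c_t(x)$. The score of a set $I$ after round $t$ is

$$\Sigma_t(I)=\sum_{j\le t}\ \sum_{x\in I\cap\mathcal A_j}a_j\,(c_j(x)-p_j).$$

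Put $\vartheta=\sqrt{6k\log|\mathcal X|}$. After each round, the analyst deactivates every singleton whose absolute score exceeds $\vartheta$. It also deactivates all points of every line whose absolute score exceeds $5\vartheta\sqrt r$.

A score changes by at most $2|I|$ per round, and it stays constant once its unit is deactivated. Since $\vartheta\ge2$ and $\vartheta\ge\sqrt{|I|}$ for every unit $I$, we always have

$$|\Sigma_t(\{x\})|\le2\vartheta,\qquad|\Sigma_t(I)|\le7\vartheta\sqrt{|I|}.\tag{13}$$

*What the mechanism sees.* Condition on the chosen lines and sampled points, the pads of $\mathcal K$, the mechanism's seed and all earlier rounds. For $x\notin\mathcal K$, the masked values $c_t(x)\pi_x(t)$ are uniform signs, jointly independent of $(p_t,c_t)$. Condition on these too. The answer $a_t$ is now a function of the signs $c_t(x)$ with $x\in\mathcal K\cap\mathcal A_t$.

Apply Lemma 11 in each round and sum. With (12) and (13), this gives

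$$\frac k3\le\mathbb E\,\Sigma_k(\mathcal K)+\sum_t\mathbb E(a_t-p_t)^2\le10\,\vartheta S+\sum_t\mathbb E(a_t-p_t)^2.\tag{14}$$

*Few points are deactivated.* Given the past, $p_t$ and $a_t$, the signs outside $\mathcal K$ remain independent with mean $p_t$. For each unit $I$, the process $\Sigma_t(I\setminus\mathcal K)$ is therefore a martingale. By Hoeffding's lemma, its increments are conditionally sub-Gaussian with variance proxy $|I|$. The exponential maximal inequality gives

$$\Pr\Big(\max_t|\Sigma_t(I\setminus\mathcal K)|>\vartheta\sqrt{|I|}\Big)\le2e^{-\vartheta^2/(2k)}=2|\mathcal X|^{-3}.$$

There are at most $|\mathcal X|^2$ units. With probability at least $1-2/|\mathcal X|$, none of these events occurs.

In that case, no singleton outside $\mathcal K$ crosses its threshold. By (13), a line that was not chosen has absolute score at most $\vartheta\sqrt r+4\vartheta\le5\vartheta\sqrt r$, so it does not cross its threshold either. Only points of $\mathcal K$ and of the chosen lines are deactivated, and they make up at most a fraction $10^{-6}$ of $\mathcal X$.

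*Conclusion.* We have

$$Pq_t-p_t=\frac1{|\mathcal X|}\sum_x(c_t(x)-p_t)-\frac1{|\mathcal X|}\sum_{x\notin\mathcal A_t}c_t(x).$$

The $L^2$ norm of this difference is at most $|\mathcal X|^{-1/2}+10^{-6}+\sqrt{2/|\mathcal X|}<0.01$. Accuracy of the mechanism, after conditioning on a generic sample, gives

$$\mathbb E(a_t-Pq_t)^2\le\frac{0.01+4/20}{1-2\cdot10^{-6}}<0.46^2 .$$

Hence $\mathbb E(a_t-p_t)^2\le1/4$ for every $t$. Inequality (14) now yields

$$\frac k{12}\le10\,S\sqrt{6k\log|\mathcal X|},$$

and therefore $k\le CS^2\log(2S)$. ∎
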